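# The Trade-off Between Uniform Samples and Queries in Testing Convexity of Figures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study testers for convexity of a 2-dimensional black-and-white figure that use both uniform samples and queries of their choice. Berman, Murzabulatov, and Raskhodnikova showed that $O(\epsilon^{-1})$ queries suffice, and that testing from samples alone takes between $\Omega(\epsilon^{-5/4})$ and $O(\epsilon^{-4/3})$ samples.

We determine the trade-off between the two resources up to polylogarithmic factors. When the number $s$ of samples lies between a sufficiently large constant times $\epsilon^{-1}$ and $\epsilon^{-4/3}$, the optimal number $q$ of queries satisfies $s\,(q+1)=\tilde\Theta(\epsilon^{-4/3})$. The lower bound holds for adaptive testers with 2-sided error, and our testers have 1-sided error. In particular, a tester that inspects $O(\epsilon^{-1})$ points needs to choose only $\tilde O(\epsilon^{-1/3})$ of them, and this exponent is optimal. For $q=0$, the lower bound closes the gap above up to logarithmic factors.

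## 1 Introduction

An algorithm can inspect a figure in two ways. It can read randomly located points, which can be collected in advance, or it can ask about points that it selects, which requires interactive access to the figure. We ask how much of the second kind of access is needed to test convexity, given a budget for the first.

We use the model of Berman, Murzabulatov, and Raskhodnikova [5]. A *figure* is a pair $(U,C)$, where $U\subset\mathbb R^2$ is a convex body of area 1 and $C\subseteq U$ is measurable. Points of $C$ are black, and the other points of $U$ are white. The figure is *convex* if $C$ is convex. It is *$\epsilon$-far from convex* if the symmetric difference of $C$ and each convex subset of $U$ has area at least $\epsilon$.

**Definition 1.1.** *A* sample *is an independent uniform point of $U$, together with its color. A* query *returns the color of a point chosen by the algorithm, possibly adaptively. For $\epsilon\in(0,1/2)$, an* $\epsilon$-tester *accepts convex figures and rejects $\epsilon$-far figures, each with probability at least $2/3$. It has* 1-sided error *if it never rejects a convex figure. Samples and queries are counted separately, in the worst case.*

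Raskhodnikova [17] gave a tester with $O(\epsilon^{-2})$ queries. With no queries, $O(\epsilon^{-4/3})$ samples suffice, and this is optimal for 1-sided error [3]. For 2-sided error, [5] proves a lower bound of $\Omega(\epsilon^{-5/4})$ samples and asks for the right exponent. The same paper gives a tester of optimal total complexity $O(\epsilon^{-1})$, which spends $\Theta(\epsilon^{-1})$ queries walking around the black object.

How many of those queries are necessary? How many samples does a small number of queries save?

### 1.1 Our Results

We answer both questions up to logarithmic factors. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$, and $c_1$ is a sufficiently large constant.

| Setting | Previous work | This work |
|---|---|---|
| $s=c_1/\epsilon$ samples | $O(\epsilon^{-1})$ queries [5] | $\tilde\Theta(\epsilon^{-1/3})$ queries |
| $c_1/\epsilon\le s\le\epsilon^{-4/3}$ | $O(\epsilon^{-1})$ queries [5] | $q+1=\tilde\Theta(\epsilon^{-4/3}/s)$ |
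| No queries | $\Omega(\epsilon^{-5/4})$ [5] and $O(\epsilon^{-4/3})$ [3] samples | $\Omega(\epsilon^{-4/3}/\log^{10/3}(1/\epsilon))$ samples |

Table 1: Bounds for testing convexity. Upper bounds have 1-sided error, and lower bounds allow 2-sided error.

The upper bounds are Theorems 2.1 and 3.1, and the lower bound is Theorem 4.1. Since every tester has $s+q=\Omega(1/\epsilon)$, the trade-off has a jump. As $s$ grows by a constant factor around $1/\epsilon$, the number of queries needed falls from $\Theta(\epsilon^{-1})$ to $\tilde\Theta(\epsilon^{-1/3})$. From there it decreases in inverse proportion to $s$.

### 1.2 Connection to Learning and Other Related Work

Har-Peled, Jones, and Rahul [14] label a finite point set using a separation oracle for a convex body. In the plane, their cost is the size of the largest subset in convex position, up to a logarithmic factor. Our first tester is similar in spirit, since it compares many samples with a convex set using few queries. Our second tester cannot afford such a comparison.

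Goldreich and Ron [13] and Fischer, Lachish, and Vasudev [12] give general conversions from query-based to sample-based testers. In active testing [1], queries are restricted to a random unlabeled pool. Other work on convexity concerns distance approximation and agnostic learning in the plane [4, 10], or the dependence on the dimension [7, 8]. We know of no earlier trade-off between samples and queries for figures.

### 1.3 Our Techniques

Both testers start from the bounding rectangle of [5], which reduces the problem to four triangles. In each triangle, binary search and local consistency checks, in the style of [11, 16, 2], give access to a concave function $g$ that claims to be the boundary of the object.

The second tester compares the figure with $g$ at random points near the graph of $g$. It may overlook short stretches where $g$ is badly wrong, so these probes alone do not establish closeness to convexity. Our analysis therefore builds a second concave function $k$ from the assumption that the samples are unlikely to show a violation. This step uses the theorem of Park and Pham [15]. We then splice $k$ into $g$ wherever $g$ is unreliable. The probes are distributed according to both position and slope, an idea that goes back to Dudley's approximation of convex bodies [9].

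For the lower bound, we place independent teeth along a convex curve, as in [5]. In that construction, two samples in one tooth can distinguish the two distributions. In ours, the boundary inside a tooth is a parabola with a Gaussian offset and slope. Two samples then reveal almost nothing beyond low moments of its curvature, and we match those moments by a method familiar from distribution estimation [18, 6, 19]. Making only about a $1/q$ fraction of the teeth defective hides them from the queries as well.

## 2 The Tester with $O(\epsilon^{-1})$ Samples

**Theorem 2.1.** *Convexity has a 1-sided error $\epsilon$-tester that uses $O(\epsilon^{-1})$ samples and $O(\epsilon^{-1/3}\log^2(1/\epsilon))$ queries.*

We write $|\cdot|$ for length or area and ignore null sets in area estimates. As in [3, 5], we may assume that $U=[0,1]^2$. Indeed, we can enclose $U$ in a rectangle of at most twice its area, color the new points white, and apply an affine map. Set
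$$B=\lceil 4\log_2(1/\epsilon)\rceil+10,\qquad \gamma=2^{-B}.$$

### 2.1 Preliminaries on Teeth

Both testers begin with the following *framing step* from [5]. Draw $\lceil64/\epsilon\rceil$ samples, and accept if none is black. Otherwise, let $R$ be the axis-parallel bounding rectangle of the black samples. Choose a black sample on each side of $R$, and let $Q$ be the convex hull of the chosen samples. The rest of $R$ consists of at most four triangles, called *teeth*. The *base* of a tooth is the side it shares with $Q$.

Map each tooth affinely onto
$$\Delta=\{(x,y):0\le y\le\tau(x)\},\qquad \tau(x)=\min(x,1-x),$$
so that its base becomes $[0,1]\times\{0\}$. Areas in $U$ are $\kappa$ times the corresponding areas in $\Delta$, where $\kappa\le2$ depends on the tooth. Extend the coloring of $\Delta$ to the plane by making $(x,y)\notin\Delta$ black iff $y\le\tau(x)$.

**Definition 2.1.** *A* cap function *is a concave function $\varphi:\mathbb R\to\mathbb R$ that equals $\tau$ outside $(0,1)$. It* misclassifies *the white points below its graph and the black points above it. The* distance *of a tooth, denoted $\mathrm{dist}$, is the infimum of the misclassified area over all cap functions.*

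Cap functions are 1-Lipschitz. Their restrictions to $[0,1]$ are exactly the concave functions between $0$ and $\tau$. If the figure is convex, each tooth has a cap function that misclassifies no point.

**Lemma 2.2.** *Suppose the figure is $\epsilon$-far from convex. With probability at least $8/9$, the framing step does not accept, and either $Q$ has white area at least $\epsilon/4$ or some tooth has $\kappa\cdot\mathrm{dist}\ge\epsilon/8$.*

*Proof.* In each of the four axis directions, the outermost $\epsilon/16$ of the black area is missed with probability at most $e^{-4}<1/36$. If none is missed, the black area outside $R$ is at most $\epsilon/4$. The union of $Q$ with the region under a cap function in each tooth is convex, because the sides of $R$ support it at the vertices of $Q$. The lemma follows. □

Next, we describe how to read the boundary in a tooth. The multiples of $\gamma$ in $[-1,2]$ are *grid points*, and the intervals between consecutive grid points are *cells*.

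For a grid point $x\in(0,1)$, bisect the vertical segment $\{x\}\times[0,\tau(x)]$ a total of $3B$ times, moving up after a black answer and down after a white one. Let $G_0(x)$ be the height of the final lower endpoint. At other grid points, let $G_0=\tau$. Define
$$G(x)=G_0(x)-2\gamma x^2,$$
and let $L_e$ be the affine function that agrees with $G$ at the endpoints of cell $e$.

Arrange the cells, from left to right, as the nodes of a balanced binary search tree. A cell $e$ *passes* if:

- the slope of $L_e$ lies in $[-2,2]$, and
- for every ancestor $e'$ of $e$, the restriction of $G$ to the endpoints of $e$ and $e'$ is concave.

To *check* a cell is to determine whether it passes, and to reject if it does not. A check costs $O(B^2)$ queries.

If some cell passes, let $g$ be the minimum of $L_e$ over all passing cells. This function is concave and 2-Lipschitz. Over $x\in[-1,2]$, define the *error set*
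$$E=\{\text{black }(x,y):y>g(x)+10\gamma\}\ \cup\ \{\text{white }(x,y):y<g(x)-10\gamma\}.$$

**Lemma 2.3.** *On each passing cell $e$, we have $g=L_e$. If the figure is convex, then all cells pass and $E=\emptyset$.*

*Proof.* The lowest common ancestor of two passing cells either lies between them or equals one of them. Chaining the slope inequalities through it shows that $G$ is concave on the endpoints of the two cells. So over either cell, its own line is the lower of the two. This proves the first statement.

Now suppose a cap function $\varphi$ misclassifies no point. Then $|G_0-\varphi|\le\gamma^3$ on the grid. The term $-2\gamma x^2$ has second difference $-4\gamma^3$, so $G$ is concave on the grid. Its slopes have absolute value at most $1+2\gamma^2+8\gamma\le2$. Finally, $|g-\varphi|\le\gamma^3+8\gamma+\gamma\le10\gamma$ on $[-1,2]$. □

### 2.2 The Tester

*Proof of Theorem 2.1.* Let $w$ be the power of $1/2$ in $(\epsilon^{1/3}/2,\epsilon^{1/3}]$. Suppose that the cell to the right of each multiple of $w$ in $[0,1]$ passes. Over $[jw,(j+1)w]$, the graph of $g$ then lies in a known triangle, between its chord and the line of the cell starting at $jw$. These triangles have total area at most $2w^2$, because the slope of $g$ drops by at most 4 in total.

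The *band* of the tooth consists of the points within vertical distance $10\gamma$ of these triangles. Its area is $O(\epsilon^{2/3})$. For a sample outside the band, membership in $E$ can be decided without further queries.

> **Algorithm 1.**
> 1. Run the framing step.
> 2. Draw $\lceil64/\epsilon\rceil$ fresh samples. **Reject** if one of them is white and lies in $Q$.
> 3. In each tooth, check the cell to the right of every multiple of $w$ in $[0,1]$.
> 4. If more than $c\,\epsilon^{-1/3}$ fresh samples lie in the bands, **accept**. Here $c$ is a large constant.
> 5. Check the cell containing the abscissa of each fresh sample in a band. **Reject** if some fresh sample lies in the error set of its tooth. Otherwise, **accept**.

By Lemma 2.3, convex figures are always accepted.

Suppose the figure is $\epsilon$-far, the conclusion of Lemma 2.2 holds, and the checks in Step 3 pass. In each tooth, $g(0)=0$ and $g(1)=-2\gamma$, so $\min(\tau,g+2\gamma)$ defines a cap function on $[0,1]$. Hence $\mathrm{dist}\le|E\cap\Delta|+20\gamma$. It follows that the white part of $Q$ and the error sets together occupy area at least $\epsilon/8-40\gamma\ge\epsilon/16$ in $U$. The fresh samples miss this region with probability at most $e^{-4}$. By Markov's inequality, Step 4 accepts with probability at most $1/10$. The total failure probability is at most $1/9+e^{-4}+1/10<1/3$.

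**Query Complexity.** The algorithm makes $O(\epsilon^{-1/3})$ checks, each with $O(B^2)$ queries. □

## 3 The Tester for the Full Trade-off

**Theorem 3.1.** *There is a constant $c_1$ such that, for $c_1/\epsilon\le s\le\epsilon^{-4/3}$, convexity has a 1-sided error $\epsilon$-tester that uses at most $s$ samples and $O(\epsilon^{-4/3}s^{-1}\log^6(1/\epsilon))$ queries.*

If $s=O(B/\epsilon)$, this follows from Theorem 2.1. So we assume that $\epsilon s/B$ exceeds a large constant. The tester uses the following procedure.

> **Probe** (in one tooth).
> 1. Choose $\theta$ uniformly from $[-2,2]$. By binary search, find a grid point $z$ whose left cell has slope at least $\theta$ and whose right cell has slope less than $\theta$. A missing left cell has slope $+\infty$, and a missing right cell has slope $-\infty$. Check the cells adjacent to $z$.
> 2. Choose $i,j$ independently and uniformly from $\{0,\dots,B\}$.
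> 3. Choose $x$ uniformly within distance $3\cdot2^{-i}$ of $z$. If $x\notin[-1,2]$, end the probe. Otherwise, check the cell $e$ containing $x$.
> 4. Choose $y$ uniformly within distance $240\cdot2^{-j}$ of $L_e(x)$. Query $(x,y)$, and **reject** if $(x,y)\in E$.

> **Algorithm 2.**
> 1. Run the framing step.
> 2. Draw $\lfloor s/2\rfloor$ fresh samples. **Reject** if a white sample lies in the convex hull of all black samples.
> 3. In each tooth, run $\lceil cB^4\epsilon^{-4/3}/s\rceil$ independent probes, where $c$ is a large constant. If none rejects, **accept**.

A probe costs $O(B^2)$ queries, so the query complexity is as claimed. By Lemma 2.3, convex figures are always accepted.

To analyze far figures, fix a tooth. For a finite set $X$ in the interior of $\Delta$, let $k_X$ be the least cap function that has no black point of $X$ above its graph. Call $X$ *inconsistent* if a white point of $X$ lies on or below that graph. Every inconsistent set has an inconsistent subset of size at most 3. If the samples in the tooth are inconsistent, Step 2 rejects, since the endpoints of the base are black samples.

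Let $\rho$ be the probability that one probe rejects. If no cell passes, then $\rho=1$, so we may assume that $g$ is defined. The main lemma says that a tooth is close to a cap when both the samples and the probes are unlikely to reject.

**Lemma 3.2.** *There is a constant $c_0\ge1$ with the following property. Suppose a Poisson process of intensity $\lambda$ on $\Delta$ is inconsistent with probability at most $1/3$. Then, for every integer $n$ with $\max(\lambda,c_0B)\le n\le1/\gamma$,*
$$\mathrm{dist}\le c_0\left(\frac{Bn^2}{\lambda^3}+\frac{B^{11/3}\rho}{n^{2/3}}\right).$$

*Proof of Theorem 3.1.* Suppose the conclusion of Lemma 2.2 holds. It is enough to show that the algorithm then rejects with probability at least $0.9$. This is immediate if $Q$ has white area at least $\epsilon/4$. Otherwise, fix a tooth with $\mathrm{dist}\ge d$, where $d=\epsilon/(8\kappa)$. Note that $\epsilon/16\le d\le1/4$. Put $\lambda=\kappa s/32$.

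Except with probability $0.01$, the fresh samples can be coupled to contain eight independent Poisson processes of intensity $s/32$ on $U$. If the hypothesis of Lemma 3.2 fails, Step 2 therefore rejects with probability at least $0.99-(2/3)^8>0.9$.

If the hypothesis holds, apply the lemma with
$$n=\left\lfloor\lambda\sqrt{\lambda d/(2c_0B)}\right\rfloor.$$
This choice is allowed because $\lambda\ge\lambda d=\epsilon s/256\ge8c_0B$ and $n\le s^{3/2}\le1/\gamma$. The first term of the bound is at most $d/2$, so
$$\rho=\Omega\big(dn^{2/3}B^{-11/3}\big)=\Omega\big(\lambda d^{4/3}B^{-4}\big)=\Omega\big(s\,\epsilon^{4/3}B^{-4}\big).$$
Thus Step 3 rejects with probability at least $0.9$. □

The rest of this section proves Lemma 3.2.

### 3.1 What the Samples Guarantee

We use the following special case of the Park–Pham theorem.

**Theorem 3.3** ([15]). *There is an absolute constant $K$ with the following property. Let $\mathcal H$ be a family of subsets of a finite set, each of size at most 3. Form a random subset by including each element independently with probability $p$. If this subset contains a member of $\mathcal H$ with probability less than $1/2$, then there is a family $\mathcal F$ such that every member of $\mathcal H$ contains a member of $\mathcal F$ and $\sum_{S\in\mathcal F}(p/K)^{\#S}\le1/2$.*

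**Lemma 3.4.** *There is an absolute constant $c_2\ge1$ with the following property. Under the hypotheses of Lemma 3.2, let $v=c_2B/n$. Then there are a finite set $X$, with cap function $k=k_X$, and a set $Z$ of area $O(n^2/\lambda^3)$ such that:*

1. *Every white point below the graph of $k$ is in $Z$.*
2. *For every supporting line of $k$, the black points above it and outside $Z$ have area at most $v$.*
3. *If $p\in\Delta\setminus Z$ is black, then every triangle $T$ between the graphs of $k$ and $k_{X\cup\{p\}}$ satisfies $|T\setminus Z|\le v$.*

*Proof.* We first construct symmetric sets $F_j\subseteq\Delta^j$ of *forbidden tuples*, for $j=1,2,3$. Each $F_j$ will have measure $O(\lambda^{-j})$, and every inconsistent set will contain a forbidden tuple.

Let $H_j$ be the set of inconsistent $j$-tuples. Cut $\Delta$ into $N=4^i$ congruent similar triangles. For large $N$, we can approximate $H_j$ arbitrarily well in measure by a symmetric union $H'_j$ of products of $j$ distinct triangles. The Poisson process hits the triangles independently, each with probability $\pi=1-e^{-\lambda/(4N)}=\Theta(\lambda/N)$. For a good enough approximation, it contains a tuple of $H'_1\cup H'_2\cup H'_3$ with probability less than $1/2$.

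Theorem 3.3 now gives a family with at most $(K/\pi)^j$ members of size $j$, none of them empty. Let $F_j$ consist of the corresponding products, together with $H_j\setminus H'_j$. Its measure is $O((\pi N)^{-j})=O(\lambda^{-j})$, as required.

Next, draw $n$ independent uniform points of $\Delta$, one at a time. Keep each point unless it would complete a forbidden tuple with points already kept. Let $X$ be the set of kept points, and let $Z$ be the set of points that would be discarded if they were drawn next. Then
$$\mathbb E|Z|=O(\lambda^{-1}+n\lambda^{-2}+n^2\lambda^{-3})=O(n^2/\lambda^3).$$
For every $p\in\Delta\setminus Z$, the set $X\cup\{p\}$ is consistent. This gives property 1.

The set of points that would be discarded only grows during the process. Therefore, for any fixed measurable $A\subseteq\Delta$,
$$\Pr\big[\,|A\setminus Z|\ge v/4\ \text{ and }\ A\cap X=\emptyset\,\big]\le e^{-vn}=e^{-c_2B}.$$
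Apply this to each of the $O(n^6)$ triangles in $\Delta$ with vertices in $\frac1n\mathbb Z^2$, and to the black part of each. Every triangle in $\Delta$ either has area $O(1/n)$ or contains such a grid triangle in its interior, covering all but $O(1/n)$ of its area.

Recall that $n\le2^B$. For large $c_2$, a union bound and Markov's inequality give an outcome in which $|Z|=O(n^2/\lambda^3)$ and every triangle $T\subseteq\Delta$ satisfies the following:

- If $|T\setminus Z|>v/2$, then the interior of $T$ contains a point of $X$.
- If the black part of $T\setminus Z$ has area more than $v/2$, then the interior of $T$ contains a black point of $X$.

The part of $\Delta$ above a supporting line of $k$ is a union of at most two triangles and contains no black point of $X$. This gives property 2. If property 3 failed, the interior of $T$ would contain a point of $X$. That point lies above $k$, so it is white, and $X\cup\{p\}$ would be inconsistent. □

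### 3.2 What the Probes Guarantee

Fix $k$, $Z$, and $v$ from Lemma 3.4. We have $v\ge\gamma$, and for large $c_0$ also $10v\le6$. Add to $Z$ all points over $[-1,2]$ within vertical distance $10\gamma$ of $g$. Their area is $60\gamma=O(n^2/\lambda^3)$, so Lemma 3.4 still holds. Now, outside $E\cup Z$, points below $g$ are black and points above $g$ are white.

Let $\mu$ be the distribution of the maximizer of $g(x)-\theta x$ on $[-1,2]$, for $\theta$ uniform in $[-2,2]$. The maximizer is almost surely unique. By Lemma 2.3, Step 1 of a probe either rejects or finds it. The slope of $g$ drops by at most $4\mu(J)$ over the interior of any interval $J\subseteq[-1,2]$.

**Definition 3.1.** *For a dyadic interval $I\subseteq[0,1]$, let $3I$ be the concentric interval three times as long. Define*
$$D_I=\max_{J}\frac{\mu(3J)}{|J|},\qquad u_I=6|I|^2D_I,\qquad a_I=|I|\,u_I,$$
*where $J$ ranges over dyadic intervals with $I\subseteq J\subseteq[0,1]$. The* tile *of $I$ is*
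$$T_I=\{(x,y):x\in3I,\ |y-g(x)|\le40u_I\}.$$
*The interval is* clean *if $|T_I\cap(E\cup Z)|\le a_I/10$, and* dirty *otherwise.*

Starting from $[0,1]$, repeatedly bisect every interval that is clean and has $a_I\ge80v$. Call the resulting intervals *terminal*. Each terminal interval is either dirty, or clean with $a_I<80v$.

The root has $a_I=6$, and bisection decreases $a_I$ by a factor of at most 8. So every interval encountered has $a_I\ge10v$. Also, $1\le D_I\le1/|I|$, which gives
$$6|I|^3\le a_I\le6|I|^2. \tag{1}$$
In particular, $|I|^2\ge\gamma$. The process therefore stops within $O(B)$ levels, and each point of the plane lies in $O(B)$ terminal tiles.

**Claim 3.5.** $\displaystyle\sum_{I\text{ terminal}}a_I^{-2/3}\,|E\cap T_I|=O(B^3\rho).$

*Proof.* Consider an ideal probe that makes no checks and uses $g$ and its maximizer directly. The real probe either rejects earlier or selects the same point. So the ideal point lies in $E$ with probability at most $\rho$.

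Fix a terminal $I$, and let $J$ attain the maximum defining $D_I$. With probability at least $(B+1)^{-2}$, the probe picks $2^{-i}=|J|$ and $240\cdot2^{-j}\in[40u_I,80u_I]$. With probability $\mu(3J)$, it finds $z\in3J$, and then the range of $x$ contains $3I$. Hence the density of the ideal point on $T_I$ is at least
$$\frac1{(B+1)^2}\cdot\frac{\mu(3J)}{6|J|}\cdot\frac1{160u_I}=\Omega\big(B^{-2}|I|^{-2}\big)=\Omega\big(B^{-2}a_I^{-2/3}\big),$$
by (1). Integrate over $E\cap T_I$, sum over $I$, and use the bound on overlaps. □

**Claim 3.6.** *Let $I$ be a clean interval encountered in the process. Over $I$:*

- *$|k-g|\le5u_I$;*
- *the slope of $k$ varies by at most $24u_I/|I|$;*
- *every black point above $T_I$ is in $Z$.*

*Proof.* Subtract from the vertical coordinate a supporting line of $g$ at the center of $I$. On $3I$, this line exceeds $g$ by at most $4\mu(3I)\cdot\frac32|I|\le u_I$. Rescale the axes so that $I=[0,1]$ and $u_I=1$. Now $-1\le g\le0$ on $[-1,2]$. In these units, both $v$ and $|T_I\cap(E\cup Z)|$ are at most $1/10$.

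First, $k\ge-2$ on $[-1/2,3/2]$. Suppose instead that $k(x)<-2$ at some $x$ in this interval. A supporting line at $x$ stays below $-2$ on $[x-1/2,x]$ or on $[x,x+1/2]$. The rectangle over that interval with heights in $(-2,-1)$ lies below $g$. So it contains black area at least $0.4$ outside $Z$, contrary to property 2.

Second, $k\le4$ on $[0,1]$. If $k(x)>4$, then concavity and the first bound give $k>1$ on $[x,x+1/4]$. The rectangle $[x,x+1/4]\times(0,1)$ lies above $g$, so it contains a white point outside $Z$. This contradicts property 1.

These two bounds imply that, on $[0,1]$, we have $|k-g|\le5$ and all slopes of $k$ lie in $[-12,12]$.

Finally, let $p=(x,y)$ be a black point above the tile with $x\in[0,1]$, so that $y>39$. On $[x-1/4,x+1/4]$, concavity gives $k\le7$ and $k_{X\cup\{p\}}\ge(39-2)/2>18$. Half of the rectangle $[x-1/4,x+1/4]\times[8,18]$ is a triangle between the two graphs, and it has area at least $2.4$ outside $Z$. By property 3, $p\in Z$. □

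**Claim 3.7.** *Over a dirty terminal interval $I$, the black points above $k$ and outside $Z$ have area $O(v^{2/3}a_I^{1/3})$.*

*Proof.* The slope of $k$ varies by at most $48a_I/|I|^2$ over $I$. For the root, this holds because $k$ is 1-Lipschitz. Otherwise, it follows from Claim 3.6 applied to the parent of $I$.

Let $m=\lceil(a_I/v)^{1/3}\rceil$. Cut $I$ into at most $2m$ pieces, each of length at most $|I|/m$ and with slope variation at most $48a_I/(m|I|^2)$ in its interior. Over each piece, take a supporting line at the midpoint. The area between this line and $k$ is at most $48a_I/m^3\le48v$. By property 2, the black area above the line and outside $Z$ is at most $v$. The total is $O(mv)$. □

### 3.3 Splicing the Two Functions

*Proof of Lemma 3.2.* Start with the dirty terminal intervals and the two points $0$ and $1$. Enlarge each by all components of $\{x\in[0,1]:g(x)<k(x)\}$ that meet it, and let $S$ be the closure of the union. If there are $N_d$ dirty terminal intervals, then $S$ has at most $N_d+2$ components. At every endpoint of a gap of $S$, we have $g\ge k$.

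Define $\varphi$ on $[0,1]$ as follows. On $S$, let $\varphi=k$. On a gap $(b,b')$, let $\varphi$ be the minimum of $g$ and two supporting lines of $k$, one at $b$ and one at $b'$. Call these lines *splicing lines*.

The function $\varphi$ is continuous, and it is concave on each piece. Near each junction, it lies below the corresponding splicing line and touches that line at the junction. Thus $\varphi$ is concave. It vanishes at $0$ and $1$, so $\min(\varphi,\tau)$ defines a cap function. Taking the minimum with $\tau$ adds no misclassified points. It therefore suffices to bound the area that $\varphi$ misclassifies over $[0,1]$.

Let $p\notin Z$ be a misclassified point over a terminal interval $I$. There are three cases.

- **$I$ is dirty.** Then $\varphi=k$ on $I$, so $p$ is black by property 1. Claim 3.7 bounds the area of these points.
- **$I$ is clean and $p$ is white.** By property 1, $p$ is above $k$. Since it is below $\varphi$, it lies over a gap and below $g$. By Claim 3.6, $p\in E\cap T_I$.
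- **$I$ is clean and $p$ is black.** At points of $S$ interior to $I$, we have $\varphi=k\ge g$. So $p$ lies above $g$ or above a splicing line. In the first case, $p\in E\cap T_I$ by Claim 3.6. By property 2, the points in the second case have total area $O((N_d+1)v)$.

Since $v\le v^{2/3}a_I^{1/3}$ for every terminal $I$, summing over terminal intervals gives
$$\mathrm{dist}\le|Z|+O(v)+\sum_{I\text{ clean}}|E\cap T_I|+\sum_{I\text{ dirty}}O\big(v^{2/3}a_I^{1/3}\big).$$
A clean terminal interval has $a_I<80v$, so its term is $O\big((v/a_I)^{2/3}|E\cap T_I|\big)$. A dirty interval has $a_I<10|E\cap T_I|+10|Z\cap T_I|$, so
$$v^{2/3}a_I^{1/3}=(v/a_I)^{2/3}a_I\le10(v/a_I)^{2/3}|E\cap T_I|+10|Z\cap T_I|.$$
Claim 3.5 and the bound on overlaps now yield
$$\mathrm{dist}=O\big(B|Z|+v+B^3v^{2/3}\rho\big).$$
The lemma follows because $|Z|=O(n^2/\lambda^3)$ and $v=c_2B/n=O(Bn^2/\lambda^3)$. □

## 4 The Lower Bound

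**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon$. Suppose an $\epsilon$-tester for convexity on $[0,1]^2$, possibly adaptive and with 2-sided error, uses $s$ samples and $q\le c/\epsilon$ queries. Then*
$$s\ge c\cdot\max\left\{\frac1\epsilon,\ \frac{\epsilon^{-4/3}}{(q+1)\log^{10/3}(1/\epsilon)}\right\}.$$

### 4.1 Preliminaries on Moment Matching

**Lemma 4.2.** *For every integer $r\ge1$, there are finitely supported distributions $\nu_+$ on $[0,1]$ and $\nu_-$ on $\{-r^{-2}\}\cup[0,1]$ that have the same first $r$ moments and satisfy $\nu_-(\{-r^{-2}\})\ge1/4$.*

*Proof.* Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Let $t_0,\dots,t_r\in[0,1]$ be the points where $\mathsf T_r(1-2t)$ takes the alternating values $\pm1$. Lagrange interpolation gives weights $\omega_i$ such that $P(-r^{-2})=\sum_i\omega_iP(t_i)$ for every polynomial $P$ of degree at most $r$. The weights alternate in sign, because $-r^{-2}$ lies to the left of all the nodes. Hence
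$$\sum_i|\omega_i|=\mathsf T_r(1+2r^{-2})\le\cosh2<4.$$
Move the terms with negative weights to the left side of the identity. The two sides become positive measures with the same moments through order $r$ and the same total mass, which is less than 4. Normalize them. □

### 4.2 Teeth That Two Samples Cannot Tell Apart

Set
$$r=\lceil\log_2(1/\epsilon)\rceil,\qquad \sigma=\frac1{200\sqrt r},\qquad \beta=\frac{\sigma}{6r^2}=\Theta(r^{-5/2}).$$
Let $\xi_1,\xi_2$ be independent $N(0,\sigma^2)$ variables, conditioned on $|\xi_1|,|\xi_2|\le1/100$. Color $(x,y)\in\Delta$ black iff
$$y\le h(x),\qquad\text{where }h(x)=\tfrac18+\xi_1+\xi_2x-tx^2.$$
The coefficient $t$ is independent of $\xi_1,\xi_2$. In a *regular* tooth, $6t/\sigma$ is drawn from $\nu_+$. In a *special* tooth, it is drawn from $\nu_-$. In both cases, $0.1\le h\le0.15$ on $[0,1]$.

In a regular tooth, $\min(h,\tau)$ defines a cap function. A special tooth has $t=-\beta$ with probability at least $1/4$, and we then call it *defective*.

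**Claim 4.3.** *Every convex set disagrees with a defective tooth on a subset of $\Delta$ of area at least $\beta/432$.*

*Proof.* Let $x\in(1/4,5/12)$ and $y\in(0,\beta/72)$. The points $(x,h(x)-y)$ and $(x+\frac13,h(x+\frac13)-y)$ are black. Their midpoint lies $\beta/36-y$ above the graph of $h$, so it is white. A convex set disagrees with the coloring on at least one of these three points. As functions of $(x,y)$, the three points are area-preserving maps with disjoint images in $\Delta$. So the area of disagreement is at least $\frac16\cdot\frac\beta{72}$. □

**Claim 4.4.** *Fix at most two points of $\Delta$. The joint distributions of their colors in a regular tooth and in a special tooth are at total variation distance $O(\epsilon)$.*

*Proof.* It suffices to consider two points, with abscissas $x_1,x_2$. Removing the conditioning on $\xi=(\xi_1,\xi_2)$ changes each distribution by at most $4e^{-2r}=O(\epsilon)$. Since $x_i^2=(x_1+x_2)x_i-x_1x_2$, we have
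$$h(x_i)=\tfrac18+(\xi_1+tx_1x_2)+\big(\xi_2-t(x_1+x_2)\big)x_i\qquad(i=1,2).$$
Thus the colors are determined by $\xi+t\zeta$, where $\zeta=(x_1x_2,-x_1-x_2)$ has norm less than 3. Given $t$, a fixed pair of colors occurs with probability
$$F(t)=\int_A\phi(z-t\zeta)\,dz,$$
where $\phi$ is the density of $\xi$ and the set $A\subseteq\mathbb R^2$ does not depend on $t$.

The function $F$ is entire, and $|F(t)|\le\exp\big(9(\operatorname{Im}t)^2/(2\sigma^2)\big)$. In particular, $|F|<2$ on the circle $|t|=\sigma/3$. By Cauchy's estimates, its Taylor polynomial of degree $r$ approximates it within $2\cdot2^{-r}$ for $|t|\le\sigma/6$. By Lemma 4.2, that polynomial has the same expectation for both kinds of teeth. So the probabilities of each pair of colors differ by at most $4\cdot2^{-r}\le4\epsilon$. □

### 4.3 The Hard Figures

*Proof of Theorem 4.1.* We first recall why $s+q=\Omega(1/\epsilon)$. Divide the square into $\lfloor1/(3\epsilon)\rfloor$ equal vertical strips, choose one at random, and color only its two outer thirds black. The midpoint argument of Claim 4.3 shows that this figure is $\epsilon$-far from convex. To distinguish it from the all-white figure, a tester must inspect the chosen strip. For small $c$, this proves $s\ge c/\epsilon$.

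For the second bound, put
$$p=\frac1{10(q+1)},\qquad m=\left\lfloor\sqrt{\frac{p\beta}{3456\,\epsilon}}\right\rfloor.$$
If $pm<320$, then $q+1=\Omega((\beta/\epsilon)^{1/3})$, and the second term of the maximum is $O(1/\epsilon)$. So we may assume that $pm\ge320$.

Consider the parabola $y=\frac12-(x-\frac12)^2$. Over each interval $[\frac{i-1}m,\frac im]$, its chord and its two end tangents bound a triangle of area $1/(4m^3)$. These triangles are the $m$ teeth, and the chords are their bases. Outside the teeth, color the points below the chords black and all other points white. We define two distributions on figures.

1. In $\mathcal P$, all teeth are independent regular teeth.
2. In $\mathcal N$, each tooth is independently special with probability $p$ and regular otherwise.

Every figure from $\mathcal P$ is convex, since the tangents to the parabola support it at the endpoints of the chords.

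Under $\mathcal N$, the number of defective teeth is binomial with mean at least $pm/4\ge80$. By Chebyshev's inequality, it is at least $pm/8$ with probability at least $0.95$. Areas in a tooth are $m^{-3}$ times areas in $\Delta$. By Claim 4.3, the distance to convexity is then at least
$$\frac{pm}8\cdot\frac{\beta}{432\,m^3}\ge\epsilon.$$
So the acceptance probabilities of the tester under $\mathcal P$ and $\mathcal N$ differ by at least $1/3-0.05>0.28$.

We now couple its two executions. Use the same internal randomness and the same sample positions in both. Draw the first figure from $\mathcal P$, and independently mark each tooth with probability $p$. To obtain the second figure, copy the unmarked teeth and replace the marked ones by special teeth. In each marked tooth that contains at most two samples, use Claim 4.4 to make the colors of the samples agree except with probability $O(\epsilon)$. Do this independently across teeth. Conditioned on any sample positions, the second figure has distribution $\mathcal N$.

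The executions are identical unless one of the following events occurs.

- **A marked tooth contains at least three samples.** This has probability at most $pm(s/m^3)^3$.
- **The coupling of colors fails in some tooth.** This has probability $O(m\epsilon)=O(\sqrt\epsilon)$.
- **The execution on the first figure queries a marked tooth**, other than at a base endpoint, whose color is fixed. That execution is independent of the marks, even if it is adaptive. So this has probability at most $qp\le0.1$.

For small $\epsilon$, it follows that $ps^3m^{-8}\ge0.1$. Therefore
$$s=\Omega\big(m^{8/3}p^{-1/3}\big)=\Omega\big(p\,\beta^{4/3}\epsilon^{-4/3}\big)=\Omega\left(\frac{\epsilon^{-4/3}}{(q+1)\log^{10/3}(1/\epsilon)}\right).\qquad\square$$

## 5 Conclusion and Open Problems

Up to logarithmic factors, $q$ queries reduce the number of samples needed to test convexity by a factor of $q+1$, until it reaches $\Theta(1/\epsilon)$. Going below that order requires $\Omega(1/\epsilon)$ queries.

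The logarithmic factors remain open. For $q=0$, our bound leaves room for a 2-sided error tester that beats $\epsilon^{-4/3}$ by such a factor. Our testers also rely on binary search, and we do not know whether the same trade-off can be achieved with a constant number of rounds of queries. Finally, the splicing argument uses the fact that the boundary is a curve, and we have not determined the trade-off in higher dimensions.
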